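# Existence and Size of Single Bridges in CF-Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-induction obtains a hypothesis by generalizing the negation of a bridge formula, and different hypotheses may need different bridges. Inoue (2004) asked when one bridge serves them all. We answer this question for solvable problems in a given finite language without equality, where the inductive bias is a set of predicates. The existence of a single bridge is $\Sigma^0_3$-complete, already for a fixed definite program with one definite clause as the example. If all predicates and function symbols are unary, existence is decidable and 2EXPTIME-complete. A smallest single bridge then has quadruply exponential size in the worst case. With only one function symbol, the problem is EXPSPACE-complete and the size is triply exponential. Both size bounds are tight, and are attained by definite programs with a one-literal example. These results hold whether or not bridges may contain variables.

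**Keywords:** induction, inverse entailment, bridge formula, lower bounds

## 1. Introduction

Explanatory induction starts from a background theory $B$ and examples $E$, and looks for a hypothesis $H$, consistent with $B$, such that $B\wedge H\models E$. Inverse entailment (Muggleton, 1995) divides this search into two stages. A *bridge* $U$ is deduced, and its negation is generalized:

$$B\wedge\neg E\models U,\qquad H\models\neg U. \tag{1}$$

Progol uses one bridge for each example, but misses some hypotheses (Yamamoto, 1997). CF-induction (Inoue, 2004) recovers them by admitting clausal theories as bridges, at the price of having to choose the bridge as well as the generalization.

In his conclusion, Inoue asks "whether or when it is possible to construct a *single* bridge formula" from which every hypothesis can be derived. He observes that all characteristic clauses can be taken together if they have finitely many instances. To see why the question is delicate, consider

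$$B_1=(q(x)\supset reach(x))\wedge(reach(s(x))\supset reach(x)),\qquad E_1=reach(0),$$

where only $q$ may occur in hypotheses and bridges. Each $q(s^m(0))$ is a hypothesis, and no finite ground bridge serves all of them. Now add the example $q(s(x))\supset q(x)$. There are still infinitely many minimal ground consequences, yet two ground clauses form a single bridge (Example 3.1). A single bridge therefore need not axiomatize the relevant consequences of $B\wedge\neg E$.

In this paper, we determine how hard it is to decide whether a single bridge exists, and how large such a bridge must be. We assume that the problem has a solution, that the language is finite and has no equality, and that the bias is a set of predicates. The only new symbols allowed in a bridge are the Skolem constants of $\neg E$.

The table summarizes the results. Here $n$ is the size of the problem, $\exp_i$ is a tower of $i$ exponentials, and sizes are worst-case sizes of a smallest single bridge. *Monadic* means that all predicates and function symbols are unary, with constants allowed. Every first-order example of induction in Inoue (2004) is monadic.

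| Class | Single ground bridge | Single bridge with variables |
|---|---|---|
| No bias | $\Sigma^0_1$-complete | always exists |
| Ground $E$ | $\Sigma^0_2$-complete | $\Sigma^0_3$-complete |
| General | $\Sigma^0_3$-complete | $\Sigma^0_3$-complete |
| Monadic, one function symbol | EXPSPACE-complete, size $\exp_3(\Theta(n))$ | the same |
| Monadic | 2EXPTIME-complete, size $\exp_4(\Theta(n))$ | the same |

Section 2 fixes the terminology. Section 3 characterizes single bridges by a separation property. Section 4 treats general theories, and Section 5 monadic ones. Section 6 discusses related work, and Section 7 concludes. The theorem on monadic theories is proved in the appendix.

## 2. Background

### 2.1. Hypotheses and bridges

A *clausal theory* is a finite set of clauses, each universally quantified. A *problem* is a triple $(B,E,V)$, where $B$ and $E$ are clausal theories and $V$ is a set of their predicates. Its *language* consists of the symbols in $B$ and $E$, with one constant added if there is none. We use "function symbol" for symbols of positive arity. *Size* is the number of symbol occurrences.

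Predicates in $V$ are *visible*, and the others are *hidden*. A formula is visible if all its predicates are. In the terminology of Inoue (2004), the visible literals form the production field. The problem has *no bias* if every predicate is visible.

Let $\bar x$ be the variables of $E$. The complement $\neg E$ is the ground formula obtained by replacing $\bar x$ with new constants $\overline{sk}$ and negating. We write

$$\Theta=B\wedge\neg E.$$

A *hypothesis* is a visible clausal theory $H$ in the language such that $B\wedge H\models E$ and $B\wedge H$ is consistent. A problem is *solvable* if it has a hypothesis. A hypothesis is *weakest* if every hypothesis entails it.

**Definition 2.1.** A *bridge* is a visible clausal theory $U$, in the language extended by $\overline{sk}$, such that $\Theta\models U$. It *covers* $H$ if $H\models\neg U$. It is a *single bridge* if it covers every hypothesis.

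Variables of $U$ are existentially quantified in $\neg U$. Inoue gives two completeness arguments, one for ground bridges and one for bridges with variables, so we treat both kinds.

CF-induction also requires bridge clauses to be instances of characteristic clauses. Our lower bounds apply a fortiori under this requirement. It does not affect existence, provided that subsumption includes the usual length condition.¹

### 2.2. Computability and automata

Our complexity statements concern solvable problems: upper bounds assume solvability, and all reductions produce solvable problems. We use three standard results.

1. Let $W_e$ be the $e$-th recursively enumerable set. Then $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and $\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete (Soare, 1987).
2. Alternating exponential space equals 2EXPTIME (Chandra, Kozen, & Stockmeyer, 1981).
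3. If a nondeterministic Büchi tree automaton accepts some tree, it accepts a *regular* tree, that is, one with finitely many distinct subtrees. Nonemptiness is decidable in time polynomial in the transition table, and for words in nondeterministic logarithmic space (Rabin, 1972; Vardi & Wolper, 1986, 1994).

## 3. Single bridges as separators

### 3.1. A characterization

Let $X$ be the set of Herbrand interpretations of the visible predicates, over all ground terms including those with Skolem constants. Write $[\Phi]$ for the set of members of $X$ that satisfy $\Phi$. In the product topology, $X$ is compact. Its clopen sets are the sets $[\Phi]$ with $\Phi$ ground, and any two disjoint closed sets are separated by a clopen set.

For a tuple $\bar t$ of ground terms, let $I^{\bar t}$ make an atom $A(\overline{sk})$ true exactly when $I$ makes $A(\bar t)$ true. The *orbit* of $I$ is the set of all $I^{\bar t}$, and it contains $I$. Define

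$$\begin{aligned}
K&=\{I\in X\mid I\text{ expands to a Herbrand model of }\Theta\},\\
Z&=\{I\in X\mid \text{the orbit of }I\text{ lies in a clopen set disjoint from }K\}.
\end{aligned}$$

The set $K$ is closed, being a projection of a compact set. By Herbrand's theorem, the ground bridges define exactly the clopen supersets of $K$.

**Lemma 3.1.** *The set $Z$ is the union of the sets $[H]$, where $H$ is a visible clausal theory in the language with $B\wedge H\models E$. For a solvable problem:*

(a) *A bridge $U$ is single if and only if $[U]\cap Z=\emptyset$.*

(b) *A single ground bridge exists if and only if the closure of $Z$ is disjoint from $K$. This is also equivalent to the existence of a weakest hypothesis.*

**Proof:** By Herbrand's theorem, $B\wedge H\models E$ if and only if $[H]\cap K=\emptyset$. The set $[H]$ is closed and contains the orbits of its members. So $B\wedge H\models E$ implies $[H]\subseteq Z$.

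Conversely, let $O=[\Phi]$ be disjoint from $K$, where $\Phi$ is a ground CNF formula. Obtain $H_O$ from $\Phi$ by replacing $\overline{sk}$ with $\bar x$. Then $[H_O]$ consists of the interpretations whose orbits lie in $O$. Hence $B\wedge H_O\models E$, and the first assertion follows.

If a hypothesis $H$ satisfies $[H]\subseteq O$, then $H\models\Phi$ by Herbrand's theorem, and so $H\models H_O$. In that case $H_O$ is consistent with $B$ and is a hypothesis. In a solvable problem, we can always enlarge $O$ to contain $[H]$ for one fixed hypothesis $H$. Thus $Z$ is the union of $[H]$ over the hypotheses. Since $U$ covers $H$ exactly when $[U]\cap[H]=\emptyset$, we obtain (a).

The first equivalence in (b) follows from (a) and separation by clopen sets. If $O\supseteq Z$ is clopen and disjoint from $K$, then $H_O$ is a weakest hypothesis. If $H$ is a weakest hypothesis, then $Z=[H]$ is closed and disjoint from $K$. □

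Without function symbols, $X$ is finite and a single ground bridge always exists.

### 3.2. Ground examples

A *minimal ground consequence* is a non-tautological visible ground clause that is entailed by $\Theta$ while none of its proper subclauses is. For ground examples, a finiteness condition like Inoue's is exact.

**Proposition 3.1.** *A solvable problem with ground $E$ has a single ground bridge if and only if it has finitely many minimal ground consequences.*

**Proof:** Here $Z=X\setminus K$, so a ground bridge $U$ is single exactly when $[U]=K$. The minimal ground consequences together define the closed set $K$. If there are finitely many, they form such a bridge. Conversely, if $K=[U]$ with $U$ ground, every minimal ground consequence uses only atoms of $U$. □

*Example 3.1.* The condition is not necessary when $E$ has variables. Take $B_1$ from Section 1, $V=\{q\}$, and

$$E_2=reach(0)\wedge(q(s(x))\supset q(x)).$$

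An interpretation belongs to $K$ if and only if it falsifies every $q(s^m(0))$ or satisfies $q(s(sk))\wedge\neg q(sk)$. Each clause $\neg q(s^m(0))\vee\neg q(sk)$ is a minimal ground consequence.

However, a member of $Z$ satisfies some $q(s^m(0))$ and all instances of $q(s(x))\supset q(x)$, and hence satisfies $q(0)$. Therefore

$$(\neg q(0)\vee q(s(sk)))\wedge(\neg q(0)\vee\neg q(sk))$$

is a single bridge.

### 3.3. Problems without bias

The *ground part* of a clause is the subclause of its variable-free literals.

**Theorem 3.1.** *A solvable problem with no bias always has a single bridge. If its language has a function symbol, it has a single ground bridge if and only if $\Theta$ entails the ground part of every non-tautological clause of $B$. This condition is $\Sigma^0_1$-complete.*

**Proof:** The CNF of $\Theta$ is a single bridge. If the condition holds, then $\Theta$ is equivalent to the conjunction of $\neg E$ and these ground parts, which gives a single ground bridge.

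Otherwise, some $I\in K$ falsifies the ground part of a non-tautological clause $C\in B$. Let $y_1,y_2,\ldots$ be the variables of $C$, and let $d$ exceed the depth of every term in $C$. Choose $\theta_d$ so that $y_i\theta_d$ is a ground term of depth $id$ without Skolem constants.

Distinct atoms of $C$ remain distinct under $\theta_d$. If not, $y_i\theta_d=t\theta_d$ for some $i$ and some subterm $t\ne y_i$ of $C$. This $t$ cannot be ground. If $y_j$ is its variable of largest index, the depth of $t\theta_d$ lies in $[jd,(j+1)d)$, and equals $jd$ only when $t=y_j$. This is a contradiction.

We can therefore change $I$ on atoms of depth at least $d$ to obtain $I_d$ falsifying $C\theta_d$. The whole orbit of $I_d$ falsifies $C\theta_d$, so $I_d\in Z$. Since the $I_d$ converge to $I$, Lemma 3.1(b) excludes a single ground bridge.

The condition is $\Sigma^0_1$. For hardness, given a clausal theory $G$, take new symbols $q,r,f$ and put

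$$B=\{C\vee q\mid C\in G\}\cup\{r(f(x))\vee q\},\qquad E=q.$$

Then $q$ is a hypothesis. The condition holds exactly when $\Theta$ is unsatisfiable, that is, when $G$ is unsatisfiable. □

For instance, the even/odd problem of Inoue (2004, Example 4.3) has no single ground bridge. Its recursive clause has an empty ground part, and $\Theta$ is satisfiable.

## 4. General theories

With a bias, the question lies two levels above first-order entailment.

**Theorem 4.1.** *For solvable problems:*

(a) *The existence of a single bridge and the existence of a single ground bridge are both $\Sigma^0_3$-complete. Hardness holds when $E$ is one definite clause.*

(b) *For ground $E$, the existence of a single bridge is $\Sigma^0_3$-complete, and that of a single ground bridge is $\Sigma^0_2$-complete. Hardness holds when $E$ is one atom.*

*In each hardness result, $V$ is fixed and $B$ is a fixed definite program.*

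**Proof:** *Upper bounds.* Being a bridge is $\Sigma^0_1$. A bridge $U$ is single if and only if, for every visible $H$, either $B\wedge H\not\models E$, or $B\wedge H$ is inconsistent, or $H\models\neg U$. This is $\Pi^0_2$, so existence is $\Sigma^0_3$.

For ground $E$, a ground bridge is single if and only if it entails every visible ground clause entailed by $\Theta$. This is $\Pi^0_1$, so existence is $\Sigma^0_2$.

*The machine.* Fix a deterministic register machine with $\ell\ge2$ registers that halts from $(e,m,0,\ldots,0)$ exactly when $m\in W_e$, and never re-enters its initial state $q_0$. We identify $m$ with $s^m(0)$ and write configurations as terms $q(t_1,\ldots,t_\ell)$. Let $start(w,z)$ abbreviate $q_0(w,z,0,\ldots,0)$.

The moves are described by finitely many unit clauses $r(u_j,v_j)$ in the variables $\bar x=x_1,\ldots,x_\ell$. There is one for each increment and two for each test-and-decrement, and one more leads from the halting state to a constant $stop$. Put

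$$T(\bar x)=\bigwedge_j r(u_j,v_j)\ \wedge\ \bigl(p(x_1)\wedge r(x_1,x_2)\supset p(x_2)\bigr),$$

and let $T$ be its universal closure. Let $V=\{p,r\}$ and

$$\Delta_e=\{p(stop)\}\cup\{p(start(e,m))\mid m\ge0\}.$$

Let $B_0$ consist of

$$nat(0),\quad nat(z)\supset nat(s(z)),\quad p(stop)\supset hit(w),\quad nat(z)\wedge p(start(w,z))\supset hit(w).$$

*Two families of problems.* Problem I has the example $root(e,\bar x)\supset goal$. Its background theory is $B_0$ together with

$$\begin{gathered}
root(w,\bar x)\wedge hit(w)\wedge\textstyle\bigwedge_j r(u_j,v_j)\supset ok(x_1,x_2),\\
ok(x,y)\supset p(x),\qquad ok(x,y)\supset r(x,y),\qquad ok(x,y)\wedge p(y)\supset goal.
\end{gathered}$$

Problem II has the background theory $B_0\wedge T$ and the example $hit(e)$. For any structure $M$ interpreting the terms and the visible predicates, we claim:

- In Problem I, $M$ expands to a model of $\Theta$ if and only if it falsifies $T(\overline{sk})$ or falsifies every atom of $\Delta_e$.
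- In Problem II, $M$ expands to a model of $\Theta$ if and only if it satisfies $T$ and falsifies every atom of $\Delta_e$.

For necessity, any atom of $\Delta_e$ yields $hit(e)$. In Problem I, $T(\overline{sk})$ then yields $ok(sk_1,sk_2)$, $p(sk_1)$, $r(sk_1,sk_2)$, $p(sk_2)$ and finally $goal$.

For sufficiency, interpret $nat$ by the values of the numerals, and $hit$ as the least relation satisfying its clauses. This settles Problem II. In Problem I, let $root$ contain only the value of $(e,\overline{sk})$, take the least $ok$, and make $goal$ false. If $ok$ is empty, all clauses hold. Otherwise, some atom of $\Delta_e$ and all units of $T(\overline{sk})$ are true, so the last conjunct of $T(\overline{sk})$ is false. This makes the three remaining clauses true.

*The cofinite case.* Let $\Lambda$ be the finite disjunction of $p(stop)$ and the atoms $p(start(e,m))$ with $m\notin W_e$. A model of $T$ satisfies some atom of $\Delta_e$ if and only if it satisfies $\Lambda$. Hence $T\wedge\neg\Lambda$ is a single bridge for Problem II.

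For Problem I, the CNF of $\neg(T(\overline{sk})\wedge\Lambda)$ is a ground bridge. A model of a hypothesis cannot expand to a model of $\Theta$, whatever values are given to $\overline{sk}$. It therefore satisfies $T$ and an atom of $\Delta_e$, and hence $\Lambda$. So this bridge is single.

*The coinfinite case.* In both problems, each definite program $H_m=T\wedge p(start(e,m))$ is a hypothesis, whatever $W_e$ is. Suppose that a bridge $U$ covers them all. For $m\notin W_e$, the least Herbrand model of $H_m$ satisfies $T\wedge\neg U$, and its only true atom from $\Delta_e$ is $p(start(e,m))$.

There are infinitely many such $m$. By compactness, $T\wedge\neg U$ has a model that falsifies all of $\Delta_e$. This model expands to a model of $\Theta$, contradicting $\Theta\models U$. All the $\Sigma^0_3$-hardness claims follow.

*Ground examples and ground bridges.* Take $V=\{p\}$ and $E=hit(e)$. Let $B$ consist of the clauses for $nat$, the units $r(u_j,v_j)$, and

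$$\begin{gathered}
halts(stop),\qquad r(x,y)\wedge halts(y)\supset halts(x),\\
p(0)\supset hit(w),\qquad nat(z)\wedge halts(start(w,z))\wedge p(z)\supset hit(w).
\end{gathered}$$

Then $p(0)$ is a hypothesis, and the minimal ground consequences are the clauses $\neg p(m)$ with $m\in W_e\cup\{0\}$. By Proposition 3.1, a single ground bridge exists exactly when $W_e$ is finite. □

The coinfinite case uses only that $U$ is a visible first-order sentence and that it covers the definite programs $H_m$. So $\Sigma^0_3$-hardness persists if bridges may be arbitrary visible sentences, or if only definite hypotheses have to be covered.

**Corollary 4.1.** *Among solvable problems that have a single bridge, the size of a smallest one is not bounded by any function of the problem size computable with oracle $\emptyset''$. The same holds for ground bridges.*

**Proof:** The oracle decides whether a given theory is a single bridge. A size bound would leave finitely many candidates up to renaming, and so decide a $\Sigma^0_3$-complete set relative to $\emptyset''$. □

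## 5. Monadic theories

For monadic problems, a single bridge can be constructed whenever one exists. The following theorem gives the cost.

**Theorem 5.1.** *Consider solvable monadic problems of size at most $n$. The following statements hold both for bridges and for ground bridges.*

(a) *The existence of a single bridge is 2EXPTIME-complete. If one exists, one of size $\exp_4(O(n))$ can be constructed. Some problems have a single bridge, but none with fewer than $\exp_4(\Omega(n))$ clauses.*

(b) *With one function symbol, existence is EXPSPACE-complete, and the two size bounds are $\exp_3(O(n))$ and $\exp_3(\Omega(n))$.*

*The lower bounds hold with $E=\neg root(x)$ and with $B$ a definite program having one constant, at most two function symbols, and at most one variable per clause.*

**Proof:** See the appendix. □

We outline the two constructions. For the upper bounds, ground terms form a forest, and a bridge with variables inspects a window of bounded depth below every node. These windows overlap, so a counterexample to one bridge cannot be enlarged by pumping near the roots alone. We pump below infinitely many nodes at once, while preserving a Büchi condition that keeps the orbit outside $K$. It follows that windows of doubly exponential depth suffice whenever any depth does.

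For the lower bounds, the variable in $E$ forces a hypothesis to make the same Horn test succeed at every term. Although $B$ is definite, these tests together enforce an exponential-space computation along every branch. The computation determines a finite tree of doubly exponential depth, and a single bridge needs a separate clause for each two-colouring of that tree.

## 6. Related work

### 6.1. Previous work on inverse entailment

Yamamoto and Fronhöfer (2000) use finite sets of ground instances of $B\wedge\neg E$ as bridges. Yamamoto, Ray, and Inoue (2008) reduce the generalization stage of CF-induction to one deductive and one inductive operator. Yamamoto, Inoue, and Iwanuma (2012) replace inverse entailment by inverse subsumption without losing completeness. In these results, the bridge may depend on the hypothesis. We know of no published classification of the problem of choosing it independently.

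### 6.2. Interpolation, boundedness and separation

Weakest hypotheses are clausal counterparts of weakest sufficient conditions (Lin, 2001), which Doherty, Łukaszewicz, and Szałas (2001) express in second-order logic. Compactness is the usual way to show that first-order uniform interpolants can fail to exist (ten Cate & Comer, 2025), and we use it in Theorem 4.1. The $\Sigma^0_2$ case of that theorem parallels Datalog boundedness (Gaifman, Mairson, Sagiv, & Vardi, 1993).

The closest quantitative result is due to Lutz and Wolter (2011). They show that the existence of uniform interpolants for $\mathcal{ALC}$ TBoxes is 2EXPTIME-complete, with a tight triply exponential size bound. Our sets $S(u)$ in the appendix play the role of their extension sets. The additional exponential in Theorem 5.1(a) reflects the clausal form of bridges. The existence problems also differ: a uniform interpolant must capture all visible consequences, whereas a single bridge need only separate $K$ from $Z$.

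For ground bridges, this separation problem resembles modal definability and separability of fixpoint formulas (Otto, 1999; Jung & Kołodziejski, 2024), where a separator inspects a bounded prefix of a tree. Bridges with variables inspect every node. To handle them, we combine the breakpoint construction of Miyano and Hayashi (1984) with markers in the style of the alternating-colour technique of Kupferman, Piterman, and Vardi (2009).

## 7. Conclusion and future work

We have determined how far the choice of a bridge can be removed from CF-induction, for solvable problems in a given equality-free language with a bias on predicates.

- Without bias, a single bridge always exists, and an explicit entailment test tells whether it can be ground.
- With a bias, existence is $\Sigma^0_3$-complete, and no computable size bound holds even for definite programs.
- For monadic problems, existence is decidable, and the optimal size bound is a tower of four exponentials.

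Our results do not cover equality, or production fields that restrict clause length or term depth. Another question is which restrictions on mode declarations guarantee single bridges of practical size.

## Appendix A. Proof of Theorem 5.1

### A.1. Upper bounds

Without function symbols, the CNF defining $K$ is a single ground bridge of size $2^{O(n^2)}$. So assume that there are $k\ge1$ function symbols.

The ground terms form a forest. Its set $R$ of roots consists of the constants and the Skolem constants, and the children of $u$ are the terms $f(u)$. An interpretation $I\in X$ labels each node with a subset of $V$.

#### A.1.1. Types and runs

Group the literals of each clause of $B$ into its ground part and one group for each variable. Call the nonempty groups *components*. A clause is true in a structure exactly when one of its universally closed components is true. A *selection* $g$ picks one component from each clause. There are at most $2^n$ selections.

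Let $Cl$ be the set of atoms $A(y)$, in a fixed variable $y$, that have an instance in $B$ or $E$. Then $|Cl|\le n$. A *type* is a subset of $Cl$, viewed as a truth assignment. A *state* is a pair $(g,\tau)$ in which the type $\tau$ satisfies each non-ground component picked by $g$, with its variable renamed to $y$.

A state $(g,\tau)$ *fits* the label $\{p\in V\mid p(y)\in\tau\}$. A state $(g,\tau')$ is an *$f$-successor* of it if

$$A(f(y))\in\tau\iff A(y)\in\tau'\qquad\text{for all }A(f(y))\in Cl.$$

A *run* on a labelled tree assigns fitting states to the nodes and respects successors. Let $Q$ be the set of states that occur in some run, and $Q_g$ its part with selection $g$. We have $|Q|\le4^n$, and $Q$ is computed by repeatedly deleting states that lack an $f$-successor for some $f$. Let $A_g\subseteq Q_g^R$ consist of the tuples whose types make $\neg E$ and the ground components picked by $g$ true.

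Runs correspond to models in both directions.

- **(F1)** In a model of $\Theta$, let $g$ pick true components. Unfolding the model from any element and recording types gives a run. The states at the values of the roots form a tuple in $A_g$.
- **(F2)** Take runs with selection $g$ on a family of trees that includes one tree for each $r\in R$, where the initial states of the latter form a tuple in $A_g$. Interpret each predicate $p$ by the nodes whose type contains $p(y)$. Then the disjoint union is a model of $\Theta$.

For (F2), induction on $A\in Cl$ shows that $A(u)$ is true exactly when $A(y)$ belongs to the type at $u$.

Fix $I\in X$. For a map $\varphi$ from nodes to subsets of $Q$, let $\delta_u[\varphi]$ be the set of states in $Q$ that fit the label of $u$ and have an $f$-successor in $\varphi(f(u))$ for every $f$. This is monotone in $\varphi$. Put

$$S_0(u)=Q,\qquad S_{m+1}(u)=\delta_u[S_m],\qquad S(u)=\bigcap_m S_m(u).$$

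Thus $S_m(u)$ consists of the states that start a run on some tree agreeing with the tree at $u$ on the first $m$ levels. By König's lemma, $S(u)$ consists of the states that start a run on the tree at $u$ itself. Moreover $S(u)=\delta_u[S]$, and

$$I\in K\iff\prod_{r\in R}S(r)\text{ meets some }A_g. \tag{2}$$

#### A.1.2. A chain of bridges

Let $K_m$ be the set of $I\in X$ such that, for some $g$,

$$\prod_{r\in R}S_m(r)\text{ meets }A_g,\quad\text{and}\quad S_m(u)\text{ meets }Q_g\text{ for every node }u. \tag{3}$$

When ground bridges are sought (the *ground case*), the second condition is omitted.

**Lemma A.1.** *Each $K_m$ equals $[U_m]$ for a bridge $U_m$, which is ground in the ground case. A single bridge of the required kind exists if and only if $Z\cap K_m=\emptyset$ for some $m$, and then $U_m$ is one.*

**Proof:** Condition (3) is expressed by a sentence $\bigvee_g(\alpha_g\wedge\forall y_g\,\beta_g(y_g))$. Here $\alpha_g$ is ground, $\beta_g$ is quantifier-free, and both use only visible atoms of depth below $m$. Let $U_m$ be its clausal form. It is a bridge by (F1).

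Let $U$ be a bridge of the required kind whose terms have depth below $m$. We show $K_m\subseteq[U]$. Take $I\in K_m$ and a ground instance $C\theta$ of a clause of $U$. For each root, and for each term $y\theta$ with $y$ in $C$, condition (3) provides a run on a tree that agrees with the tree at that node on $m$ levels.

By (F2), disjoint copies of these trees form a model of $\Theta$. In it, $C$ is true when each $y$ is assigned the root of its own tree. The atoms involved have the same values as those of $C\theta$ in $I$. Hence $I\models C\theta$, and Lemma 3.1(a) finishes the proof. □

#### A.1.3. Annotations

An *annotation* of $I$ consists of a selection $g$, a set $P\subseteq Q$, two sets of nodes called *cuts* and *ticks*, and subsets $\sigma(u),\rho(u),Y_1(u),Y_2(u)$ of $Q$ for each node $u$. Every root is both a cut and a tick, and the following conditions hold.

1. $\sigma(u)=\delta_u[\sigma]\subseteq P$.
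2. $\rho(u)=\delta_u[\rho']$, where $\rho'$ equals $Q$ at cuts and $\rho$ elsewhere. If $u$ is a cut, then $\rho(u)=\sigma(u)$.
3. $Y_i(u)=\delta_u[Y_i']$ for $i=1,2$, where $(Y_1',Y_2')$ equals $(Q,Y_1)$ at ticks and $(Y_1,Y_2)$ elsewhere.
4. $Y_2(u)$ meets $Q_g$. This is omitted in the ground case.
5. $\prod_{r\in R}Y_2(r)$ meets $A_g$. The product with factor $\sigma(c)$ at each ordinary constant $c$, and factor $P$ at each Skolem constant, meets no $A_{g'}$.
6. Every branch contains infinitely many cuts.

The annotation is *$m$-sparse* if distinct ticks on a branch are at distance at least $m$. Cuts will certify that the orbit avoids $K$, and sparse ticks that $I\in K_m$.

The *description* of a node $u$ records its label, its four sets, whether it is a cut, whether it is a tick, and one further bit. This bit says whether a cut occurs on the path from the nearest tick at or above $u$ down to $u$, inclusive. There are at most

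$$\kappa=2^{|V|+4|Q|+3}$$

descriptions. Put $h=\kappa+2$, so that $h\le\exp_2(O(n))$.

**Lemma A.2.** *The following are equivalent.*

(a) *$Z\cap K_m\ne\emptyset$ for every $m$.*

(b) *$Z\cap K_{2h}\ne\emptyset$.*

(c) *Some interpretation has an $h$-sparse annotation.*

(d) *For every $m\ge1$, some interpretation has an $m$-sparse annotation.*

**Proof:** Clearly (a) implies (b).

*(b) implies (c).* Let $I\in Z\cap K_{2h}$, with $g$ as in (3). Put $\sigma=S$ and $P=\bigcup_uS(u)$.

Choose cuts from the roots downwards. For a cut $u$, take $j\ge1$ with $S_j(u)=S(u)$, and let the descendants at distance $j$ be the next cuts. Set $\rho(v)=S_i(v)$, where $i$ is the distance from $v$ to the next cuts strictly below it.

Let the ticks be the nodes whose depth is a multiple of $h$. Set $Y_1(u)=S_j(u)$ and $Y_2(u)=S_{j+h}(u)$, where $j\in[1,h]$ is the distance to the next ticks strictly below $u$. Then $Y_2(u)\supseteq S_{2h}(u)$.

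Only the second part of condition 5 remains to be checked. Suppose that a tuple of some $A_{g'}$ lies in that product. Its state at each $sk_i$ belongs to $S(t_i)$ for some node $t_i$. Then $I^{\bar t}\in K$ by (2), contrary to $I\in Z$.

*(c) implies (d).* For a tick $v$, let $D_j(v)$ be the set of descriptions of its descendants at distances $1,\ldots,j$. For some $j\le\kappa$ we have $D_j(v)=D_{j+1}(v)$. None of these descriptions is that of a tick, since $j+1<h$. For each of them, choose a descendant of $v$ at distance between $1$ and $j$ that has it, and call this node its *$v$-representative*.

We build a new annotated forest through a map $\pi$ from new nodes to old ones, giving each new node $y$ the description of $\pi(y)$. Roots are mapped to themselves. Whenever $\pi(x)=v$ is a tick, proceed as follows.

- For the first $m$ levels below $x$, let $\pi(f(y))$ be the $v$-representative of the description of $f(\pi(y))$. It exists because $D_j(v)=D_{j+1}(v)$.
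- Below these levels, put $\pi(f(y))=f(\pi(y))$ until a tick is reached.

The children of $y$ have the same descriptions as the children of $\pi(y)$. Hence conditions 1–5 are preserved. The extra bit also keeps its meaning, since it is determined by the node's cut and tick status and its parent's bit. Ticks on a branch are now at distance at least $m$.

To check condition 6, consider a new branch. If it has finitely many ticks, it eventually follows an old branch, so it has infinitely many cuts.

Otherwise, let $x_0,x_1,\ldots$ be its ticks. Their images are consecutive ticks on one old branch, and the parent of $x_{i+1}$ is mapped to the parent of $\pi(x_{i+1})$. These parents have the same extra bit. So the new segment from $x_i$ to the parent of $x_{i+1}$ contains a cut exactly when the corresponding old segment does. This happens infinitely often.

*(d) implies (a).* Fix an $m$-sparse annotation, and keep $g$, $P$ and the descriptions of the roots. The remaining requirements on each annotated tree are checked by a Büchi automaton. Its states hold a description and the distance from the last tick, capped at $m$, and the cuts are accepting. We may therefore assume that every tree is regular. Let $I$ be the underlying interpretation.

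We first show $I\in K_m$. If $v$ has no tick among its descendants at distances $1,\ldots,j-1$, then $Y_1(v)\subseteq S_j(v)$, by induction on $j$. Thus $Y_1(v)\subseteq S_m(v)$ at every tick. A second induction on $j\le m$ gives $Y_2(u)\subseteq S_j(u)$ at every node. Conditions 4 and 5 now give (3).

We next show $I\in Z$. By condition 6, the relation "$v$ is a child of $u$ and is not a cut" is well-founded. Induction along it gives $S(u)\subseteq\rho(u)$ for all $u$. Hence $S(u)\subseteq\sigma(u)$ at cuts, and the same induction extends this to all nodes.

By conditions 1 and 5 and by (2), no $I^{\bar t}$ belongs to $K$. Since the trees are regular, the orbit of $I$ is finite. It therefore lies in a clopen set disjoint from $K$. □

#### A.1.4. Complexity and size

By Lemmas A.1 and A.2, a single bridge exists exactly when there is no $h$-sparse annotation. To test this, try every choice of $g$, $P$ and root descriptions satisfying condition 5, and test the Büchi automata for the roots for nonemptiness. The number of choices and the transition tables are bounded by $\exp_2(O(n))$. This gives membership in 2EXPTIME.

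For $k=1$, the automata read words and their states can be written in exponential space. Searching them on the fly and applying Savitch's theorem gives membership in EXPSPACE.

If a single bridge exists, then $U_{2h}$ is one. It uses at most

$$n\,(|R|+2^n)\sum_{i<2h}k^i$$

distinct atoms. This number is $\exp_2(O(n))$ for $k=1$ and $\exp_3(O(n))$ in general. Writing the CNF costs one more exponential.

### A.2. Lower bounds

#### A.2.1. Computations as trees

Fix a one-tape alternating machine all of whose computations halt. Suppose that, on an input of length $\ell\ge1$, it uses only cells $1,\ldots,N-2$, where $N=2^\nu-1\ge\ell+2$. We use the following normal form.

- Each step is either deterministic or a binary choice that changes only the state.
- No state is entered by both an existential and a universal choice.
- A halting configuration repeats forever.

Write each configuration as $N$ letters, for cells $0,\ldots,N-1$. The alphabet $\Gamma$ consists of the tape symbols and the pairs of a state and a tape symbol. The next letter of a cell is $\phi_d(a,b,e)$, where $a,b,e$ are the current letters of its left neighbour, itself and its right neighbour. The index $d\in\{0,1\}$ matters only at the head cell of a choice step.

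Use one constant $c$ and function symbols $f_0,f_1$. For a deterministic machine, we may identify $f_0$ with $f_1$. A lettering of a forest is *legal* if, on every downward path $u_0,\ldots,u_{N+1}$ with $u_{N+1}=f_d(u_N)$, the letter of $u_{N+1}$ is $\phi_d$ of the letters of $u_0,u_1,u_2$. The all-blank tree is legal.

Let $w_0\cdots w_N$ be the initial configuration followed by a blank, so that $w_i$ is blank for $i>\ell$. There is a unique legal tree $\mathcal T$ whose nodes at depth $i\le N$ have the letter $w_i$. Its branches spell the computations of the machine. The two subtrees of a node are identical unless their roots hold the outcomes of a choice.

#### A.2.2. The program

The visible predicates are $p_a$ for $a\in\Gamma$, together with the predicates $q_d$ used below. A node *carries* $a$ if $p_a$ is false there and every other $p_b$ is true. Let $E=\neg root(x)$, so that $\neg E=root(sk)$.

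The program $B$ has six groups of clauses. The indices $d,d',\beta,\gamma$ range over $\{0,1\}$.

**(P1)** *Letters.* For $a\in\Gamma$,

$$\textstyle\bigwedge_{b\ne a}p_b(x)\supset is_a(x).$$

**(P2)** *A binary counter.* For $0\le i<\nu$,

$$\begin{gathered}
root(x)\supset bit_{i,0}(x),\qquad carry_{0,1}(x),\\
bit_{i,\beta}(x)\wedge carry_{i,\gamma}(x)\supset carry_{i+1,\beta\gamma}(x),\\
carry_{\nu,0}(x)\wedge bit_{i,\beta}(x)\wedge carry_{i,\gamma}(x)\supset bit_{i,\beta\oplus\gamma}(f_d(x)).
\end{gathered}$$

Write $last$ for $carry_{\nu,1}$. From $root(sk)$, it is derived exactly at depth $N$ below $sk$. A primed copy of the counter, started by the facts $bit'_{i,0}(c)$ instead of by $root$, derives $last'$ exactly at depth $N$ below $c$.

**(P3)** *Legality.* For $w=(a,b,e)\in\Gamma^3$,

$$\begin{gathered}
root(x)\wedge is_a(x)\wedge is_b(f_d(x))\wedge is_e(f_{d'}(f_d(x)))\supset mem_w(f_{d'}(f_d(x))),\\
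mem_w(x)\supset mem_w(f_d(x)),\\
last(x)\wedge mem_w(x)\wedge is_{\phi_0(w)}(f_0(x))\wedge is_{\phi_1(w)}(f_1(x))\supset loc(x),\\
loc(f_0(x))\wedge loc(f_1(x))\supset loc(x).
\end{gathered}$$

**(P4)** *Initialization.* For $0\le i\le\ell+1$,

$$\begin{gathered}
pos_0(c),\qquad pos_i(x)\supset pos_{\min(i+1,\ell+1)}(f_d(x)),\\
pos_i(x)\wedge is_{w_i}(x)\wedge last'(x)\supset init(x),\\
pos_i(x)\wedge is_{w_i}(x)\wedge init(f_0(x))\wedge init(f_1(x))\supset init(x).
\end{gathered}$$

**(P5)** *A final test.* This group defines a predicate $fin$, whose value at a node depends only on the tree at that node. Its two versions are given in A.2.3 and A.2.4.

**(P6)** *The clauses with visible heads.* For $a\in\Gamma$,

$$root(x)\wedge is_a(x)\wedge loc(x)\wedge init(c)\wedge fin(c)\supset p_a(x).$$

For a fixed machine, $B$ has size $O(\nu+\ell)$. For $I\in X$, let $\hat I$ be the closure of $I\cup\{root(sk)\}$ under (P1)–(P5).

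**Lemma A.3.** *For either version of (P5):*

(a) *$I\in Z$ if and only if every node carries a letter, the lettering is legal, the letters below $c$ form $\mathcal T$, and $fin(c)\in\hat I$. If $fin(c)\notin\hat I$, then $I\in K$.*

(b) *If $Z\ne\emptyset$, the problem is solvable. If, in addition, one depth bound suffices to derive $fin(c)$ for all $I\in Z$, there is a single ground bridge.*

(c) *Every single bridge can be replaced by a single ground bridge with no more clauses.*

**Proof:** (a) Every expansion of $I$ to a model of $\Theta$ contains $\hat I$, and hidden predicates occur in (P6) only in the body. Hence $I\notin K$ exactly when $\hat I$ violates (P6), that is, when

$$sk\text{ carries a letter and }\ loc(sk),\ init(c),\ fin(c)\in\hat I. \tag{4}$$

Let $I\in Z$. Then (4) holds for every $I^t$, so every node carries a letter. Consequently $is_a$ holds exactly at the nodes that carry $a$. The atom $loc(sk)$, derived from $I^t$, now says that all paths starting at $t$ are legal. The atom $init(c)$ says that the first $N+1$ levels at $c$ agree with $\mathcal T$. This gives the stated conditions.

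Conversely, the conditions give (4) for every $I^t$. Its verification uses the first $N+2$ levels at $sk$ and a finite part of the tree at $c$ that does not depend on $t$. The interpretations agreeing with some $I^t$ on these atoms form a clopen set disjoint from $K$. So $I\in Z$.

(b) Lemma 3.1 gives a satisfiable visible $H$ with $B\wedge H\models E$. Any model of $H$ expands to a model of $B$, by making $root$ empty and all other hidden predicates true everywhere. Hence $H$ is a hypothesis.

Under the additional assumption, one finite set of atoms suffices to verify (4) for all $I\in Z$. So the closure of $Z$ is disjoint from $K$, and Lemma 3.1(b) applies.

(c) Let $C$ be a non-tautological clause of a bridge, and let $I\in K$. Add to $I$ one new tree for each variable of $C$, labelled so that all literals containing that variable are false at its root. Add $root(sk)$ and close under (P1)–(P5).

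The result agrees with $\hat I$ on the old trees, and $root$ is false on the new ones. It is therefore a model of $\Theta$, and hence of $C$. So $I$ satisfies the ground part of $C$. Thus deleting tautologies and replacing each remaining clause by its ground part gives a bridge that is at least as strong. □

#### A.2.3. Hardness

Take an alternating machine with $\nu$ polynomial in $\ell$. Let (P5) consist of

$$\begin{aligned}
&is_a(x)\supset acc(x)&&\text{if the state in }a\text{ is accepting},\\
&is_a(f_d(x))\wedge acc(f_d(x))\supset acc(x)&&\text{if the state in }a\text{ is entered by an existential choice},
\end{aligned}$$

together with

$$\begin{gathered}
acc(f_0(x))\wedge acc(f_1(x))\supset acc(x),\\
q_0(x)\supset ev(x),\qquad ev(f_0(x))\supset ev(x),\\
q_0(x)\supset fin(x),\qquad acc(x)\wedge ev(x)\supset fin(x).
\end{gathered}$$

At the first halting letter on a branch of $\mathcal T$, the atom $acc$ is derived exactly when the state is accepting. Above these nodes, the clauses take disjunctions at existential choices and conjunctions at universal choices. At all other nodes the two subtrees coincide. So $acc(c)$ is derived if and only if the machine accepts.

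Put $\mathcal T$ at $c$ and the blank tree at $sk$, and let $I_m$ make $q_0$ true only at $f_0^m(c)$. Since $I_0\in Z$, the problem is solvable.

If the machine rejects, every member of $Z$ contains $q_0(c)$, and Lemma A.3(b) gives a single ground bridge. If it accepts, every $I_m$ belongs to $Z$. Their limit has no true $q_0$-atom and so belongs to $K$. By Lemmas 3.1(b) and A.3(c), there is then no single bridge of either kind.

Since 2EXPTIME is closed under complement, this proves 2EXPTIME-hardness. Using a deterministic machine and $f_0=f_1$ proves EXPSPACE-hardness for one function symbol.

#### A.2.4. Size

Take a deterministic machine that, on an input of length $\ell$, marks off $2^\ell$ cells, counts through all their binary contents, and halts. Then $\nu=\ell+O(1)$, and $B$ has size $O(\ell)$. All branches of $\mathcal T$ spell the same word, whose first halting letter occurs at a depth $D>\exp_2(\ell)$. Let (P5) consist of

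$$\begin{gathered}
is_a(x)\supset fin(x)\quad\text{if the state in }a\text{ is halting},\\
q_d(x)\wedge fin(f_0(x))\wedge fin(f_1(x))\supset fin(x)\quad(d=0,1).
\end{gathered}$$

Let $L$ be the set of nodes of depth less than $D$ in the tree at $c$. When the letters there form $\mathcal T$, the atom $fin(c)$ is derived exactly when each node of $L$ satisfies $q_0$ or $q_1$. By Lemma A.3(a) and (b), the problem is solvable and has a single ground bridge.

Let $U$ be any single bridge. By Lemma A.3(c), we may assume that it is ground. For $\chi:L\to\{0,1\}$, let $I_\chi$ have $\mathcal T$ at $c$, the blank tree at $sk$, and exactly the $q$-atoms $q_{\chi(u)}(u)$ for $u\in L$. Then $I_\chi\in Z$, so it falsifies some clause $C_\chi\in U$.

Deleting any one atom $q_{\chi(u)}(u)$ makes $fin(c)$ underivable. The resulting interpretation belongs to $K$ and so satisfies $C_\chi$. Hence $C_\chi$ contains $\neg q_{\chi(u)}(u)$ for every $u\in L$. It follows that $C_\chi$ is true in $I_{\chi'}$ whenever $\chi'\ne\chi$, so the clauses $C_\chi$ are pairwise distinct.

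Thus $U$ has at least $2^{|L|}$ clauses. With one function symbol, $|L|=D$, and this number is at least $\exp_3(\ell)$. With two, $|L|=2^D-1$, and it is at least $\exp_4(\ell)$. This completes the proof of Theorem 5.1. □

## Note

1. The length condition (Loveland, 1978) requires a subsuming clause to have no more literals than the subsumed one. Each clause then has finitely many subsumers up to renaming, so every non-tautological bridge clause is subsumed by a characteristic clause. Replacing it by that clause, or by the subsuming instance in the ground case, keeps the bridge single. In a solvable problem, some clause of the result is not entailed by $B$, as CF-induction requires.

   Inoue (2004) omits the length condition, but it is needed. Let $B$ state that $p$ is transitive, and let $E=p(a,a)$. A negative clause follows from $B\wedge\neg E$ exactly when its atoms contain a directed cycle through $a$. Each such clause is properly subsumed by a sufficiently long cycle. So without the condition, no characteristic clause subsumes $\neg p(a,a)$. Infinite chains of cycles of this kind are well known (Nienhuys-Cheng & de Wolf, 1997).
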